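# Sharp comparison of the harmonic Arnoldi method and the Arnoldi method for φ-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang and Xu expressed the difference between the harmonic Arnoldi and the Arnoldi approximations to $\varphi_\ell(-tA)\mathbf v$ as an infinite series, which does not show which method is more accurate. We answer this question by sharp inequalities, assuming that the numerical range of $A$ lies in the closed right half plane and that $\|A\|\le L$. First, in the $L^2$ norm in time with weight $t^{2\ell}e^{-2\omega t}$, the harmonic approximation with shift parameter $\gamma=1/(L+2\omega)$ is within a factor $\sqrt{1+L/\omega}$ of the best approximation from the Krylov subspace. No deterministic method using the same $k$ Arnoldi steps can guarantee a factor below $\sqrt{(1-\frac1{2k})(L/\omega-2)}$ when $L>2\omega$. For $k\ge3$, the worst-case factor of the Arnoldi method has the larger order $L/\omega$. Second, for Hermitian positive semidefinite $A$ and without restarts, the ratio of the harmonic error to the Arnoldi error lies between $1$ and the condition number of $I+\gamma A$ at every $t>0$, and both constants are sharp. Third, in this Hermitian setting the harmonic residual is the smaller one for all $A$ and $\mathbf v$ if and only if $\gamma\le 2t/(k+\ell)$.

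**Keywords:** φ-functions, Matrix exponential, Harmonic Arnoldi method, Oblique projection method, Near-optimality.

**AMS classifications:** 65F60, 65F10.

## 1 Introduction

Exponential integrators spend most of their work on vectors of the form
$$\mathbf y_\ell(t)=\varphi_\ell(-tA)\mathbf v,\qquad \ell=0,1,2,\ldots,$$
where $A\in\mathbb C^{n\times n}$ is large and
$$\varphi_0(z)=e^z,\qquad \varphi_\ell(z)=\frac1{(\ell-1)!}\int_0^1e^{(1-\theta)z}\theta^{\ell-1}\,d\theta\quad(\ell\ge1).\tag{1.1}$$
Throughout, $A$ is *accretive*, that is, $\operatorname{Re}\mathbf x^{\rm H}A\mathbf x\ge0$ for all $\mathbf x$. We write $\|\cdot\|$ for the 2-norm, let $L\ge\|A\|$, and assume exact arithmetic.

The Arnoldi method extracts an approximation to $\mathbf y_\ell(t)$ from a Krylov subspace by orthogonal projection. The harmonic Arnoldi method uses an oblique projection onto the same subspace. It was derived for matrix functions in [15] and applied to $\varphi_1$ in [6]. Its restarted versions were analyzed for Stieltjes functions in [12, 13].

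Wu, Zhang and Xu [19] developed the harmonic method for all φ-functions. Their Theorems 3.1 and 3.2 relate the two approximations, and the two residuals, through infinite series. These identities do not require accretivity, but they give no inequality between the errors or between the residual norms.

A second line of work compares a Krylov method with the best approximation from its subspace. For the exponential of a Hermitian matrix, Druskin, Greenbaum and Knizhnerman [10] bound the error by $3t^2\|A\|^2$ times the largest best-approximation error on $[0,t]$ from a slightly smaller subspace; see [18, (2.6)]. Also for Hermitian matrices, rational functions are treated in [1] and Stieltjes functions in [18]. Chen and Persson [8] found the optimal constant in the Stieltjes case. For non-Hermitian matrices, Chen and Meurant [7] treat linear systems. The survey [2] describes these results. We know of no earlier sharp comparison of the two methods for φ-functions.

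In this paper we obtain such a comparison. For accretive $A$, measure errors in the time-weighted norm (2.6), which has time scale $1/\omega$, and put $\Lambda=L/\omega$. The worst-case ratio of the error to the best-approximation error after $k$ steps satisfies the following bounds.

| Method | Upper bound | Lower bound |
|---|---|---|
| Harmonic Arnoldi, $\gamma=1/(L+2\omega)$ | $\sqrt{1+\Lambda}$ | $\sqrt{(1-\frac1{2k})(\Lambda-2)}$ for $\Lambda>2$ |
| Arnoldi | $\sqrt{1+\Lambda^2}$ | $(1-o(1))\sqrt{1-\frac1{2(k+\ell-1)}}\;\Lambda$ for $k\ge3$, $\Lambda\to\infty$ |

The lower bound in the first row holds for every deterministic method based on the same Arnoldi decomposition. Thus the harmonic method is optimal, including the leading constant, as $k$ and $\Lambda$ grow. At a fixed time $t$ we compare with the largest best-approximation error on $[0,t]$, as in [10]. The sharp orders are then $\sqrt{tL}$ for the harmonic method with $\gamma=1/L$, and $tL$ for the Arnoldi method with $k\ge3$.

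For Hermitian positive semidefinite $A$ the ranking is reversed. The unrestarted harmonic approximation always has the larger error, although it has the smaller residual whenever $\gamma\le2t/(k+\ell)$.

Two ideas come from earlier work. The harmonic test space has the same form as that of the streamline upwind Petrov–Galerkin method [4], which gains half an order in finite element error bounds [17, 5]. Our Lemma 3.1 is an energy estimate of this kind, whose right-hand side contains no time derivative of the approximation error. In the Hermitian case we use entrywise nonnegativity in the Lanczos basis, which underlies the monotonicity theorems of Druskin [9] and Frommer [11].

Section 2 recalls the two methods. Section 3 proves the upper bounds for accretive matrices, and Section 4 shows their sharpness. Section 5 compares the errors and the residuals for Hermitian matrices.

## 2 The Arnoldi and the harmonic Arnoldi methods for φ-functions

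Let $\beta=\|\mathbf v\|>0$. We assume that $k\ge1$ Arnoldi steps can be taken without breakdown, so that
$$AV_k=V_kH_k+h\,\mathbf v_{k+1}\mathbf e_k^{\rm H},\qquad h=h_{k+1,k}>0.\tag{2.1}$$
Here $V_{k+1}=[V_k,\mathbf v_{k+1}]$ has orthonormal columns, $\mathbf v_1=\mathbf v/\beta$, and $H_k=V_k^{\rm H}AV_k$ is accretive and upper Hessenberg with positive subdiagonal. Given $\gamma>0$, put
$$\sigma=1/\gamma,\qquad \mathbf w=h(\sigma I+H_k)^{\rm -H}\mathbf e_k,\qquad T_k=H_k+h\,\mathbf w\mathbf e_k^{\rm H}.\tag{2.2}$$
The Arnoldi and the harmonic Arnoldi approximations of [19] are
$$\mathbf y_{\ell,k}(t)=V_k\varphi_\ell(-tH_k)\beta\mathbf e_1,\qquad \widehat{\mathbf y}_{\ell,k}(t)=V_k\varphi_\ell(-tT_k)\beta\mathbf e_1.$$
Their errors are $\mathbf e_{\ell,k}=\mathbf y_\ell-\mathbf y_{\ell,k}$ and $\widehat{\mathbf e}_{\ell,k}=\mathbf y_\ell-\widehat{\mathbf y}_{\ell,k}$. Their residuals [3, 19] are
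$$\begin{aligned}
\mathbf r_{\ell,k}(t)&=-h\,[\mathbf e_k^{\rm H}\varphi_\ell(-tH_k)\beta\mathbf e_1]\,\mathbf v_{k+1},\\
\widehat{\mathbf r}_{\ell,k}(t)&=-h\,[\mathbf e_k^{\rm H}\varphi_\ell(-tT_k)\beta\mathbf e_1]\,(\mathbf v_{k+1}-V_k\mathbf w).
\end{aligned}\tag{2.3}$$

For a square matrix $M$, the function $X(t)=t^\ell\varphi_\ell(-tM)$ satisfies $X'+MX=t^{\ell-1}I/(\ell-1)!$, with zero right-hand side if $\ell=0$. Together with (2.1) and (2.2), this gives
$$\Big(\frac d{dt}+A\Big)\big(t^\ell\mathbf e_{\ell,k}\big)=t^\ell\mathbf r_{\ell,k},\qquad \Big(\frac d{dt}+A\Big)\big(t^\ell\widehat{\mathbf e}_{\ell,k}\big)=t^\ell\widehat{\mathbf r}_{\ell,k}.\tag{2.4}$$
Both scaled errors vanish at $t=0$. Since $[(\sigma I+A)V_k]^{\rm H}(\mathbf v_{k+1}-V_k\mathbf w)=h\mathbf e_k-(\sigma I+H_k)^{\rm H}\mathbf w=\mathbf 0$, we have
$$\mathbf r_{\ell,k}(t)\perp\operatorname{span}\{V_k\},\qquad \widehat{\mathbf r}_{\ell,k}(t)\perp\operatorname{span}\{(I+\gamma A)V_k\}.\tag{2.5}$$

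The best-approximation error and its running maximum are
$$\varepsilon_{\ell,k}(t)=\|(I-V_kV_k^{\rm H})\mathbf y_\ell(t)\|,\qquad \overline\varepsilon_{\ell,k}(t)=\max_{0\le s\le t}\varepsilon_{\ell,k}(s).$$
For fixed $\ell$ and $\omega>0$ we also use the norm
$$\|f\|_\omega=\Big(\int_0^\infty e^{-2\omega t}\,t^{2\ell}\,\|f(t)\|^2\,dt\Big)^{1/2}.\tag{2.6}$$

Finally, we record two standard facts. The Laplace transform of $t^\ell\varphi_\ell(-tM)$ is $z^{-\ell}(zI+M)^{-1}$. The matrices $H_k$ and $T_k$ are upper Hessenberg with the same subdiagonal, so Cramer's rule gives
$$\mathbf e_k^{\rm H}(zI+M)^{-1}\mathbf e_1=\frac{(-1)^{k-1}\prod_{j=1}^{k-1}h_{j+1,j}}{\det(zI+M)},\qquad M\in\{H_k,T_k\}.\tag{2.7}$$

## 3 Relationship between the errors of the two methods for accretive matrices

We begin with an estimate that holds for an arbitrary search space.

**Lemma 3.1.** *Let $A$ be accretive with $\|A\|\le L$, let $\mathcal K\subseteq\mathbb C^n$ be a subspace, and let $\gamma>0$. Suppose that $\mathbf x\in C^1([0,\infty);\mathbb C^n)$ satisfies*
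$$\mathbf x(0)=\mathbf 0,\qquad \mathbf x'(t)+A\mathbf x(t)\perp(I+\gamma A)\mathcal K\quad(t\ge0).$$
*Let $\boldsymbol\eta(t)$ be the orthogonal projection of $\mathbf x(t)$ onto $\mathcal K^\perp$. Then*
$$\|\mathbf x(t)\|\le\sqrt{1+\gamma^2L^2}\,\Big[\|\boldsymbol\eta(t)\|+\frac{1+\gamma L}{\sqrt{2\gamma}}\Big(\int_0^t\|\boldsymbol\eta\|^2ds\Big)^{1/2}\Big].\tag{3.1}$$
*If $0<\gamma\omega<1$, then for every $0<\tau\le\infty$,*
$$\int_0^\tau e^{-2\omega t}\|\mathbf x\|^2dt\le\frac{(1+\gamma L)^2}{4\gamma\omega(1-\gamma\omega)}\int_0^\tau e^{-2\omega t}\|\boldsymbol\eta\|^2dt.\tag{3.2}$$

*Proof.* Let $P$ be the orthogonal projector onto $(\sigma I+A)\mathcal K$, and let $Q=I-P$. Write $\mathbf x=\boldsymbol\xi+\boldsymbol\eta$ with $\boldsymbol\xi\in\mathcal K$. Then $Q(\sigma I+A)\boldsymbol\xi=\mathbf 0$, and hence
$$\mathbf x'+A\mathbf x=Q(\mathbf x'+A\mathbf x)=Q\mathbf x'-\sigma Q\mathbf x+Q(\sigma I+A)\boldsymbol\eta.$$
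Multiply by $\mathbf x^{\rm H}$ and take real parts. Since $\operatorname{Re}\mathbf x^{\rm H}A\mathbf x\ge0$, we obtain
$$\frac12\frac d{dt}\|P\mathbf x\|^2+\sigma\|Q\mathbf x\|^2\le(\sigma+L)\|\boldsymbol\eta\|\,\|Q\mathbf x\|.\tag{3.3}$$

Multiply (3.3) by $e^{-2\omega t}$ and integrate by parts over a finite interval $[0,\tau]$. The boundary term vanishes at $0$ and is nonnegative at $\tau$. Using $\|\mathbf x\|^2=\|P\mathbf x\|^2+\|Q\mathbf x\|^2$, we get
$$\omega\int_0^\tau e^{-2\omega t}\|\mathbf x\|^2dt\le\int_0^\tau e^{-2\omega t}\big[(\sigma+L)\|\boldsymbol\eta\|\|Q\mathbf x\|-(\sigma-\omega)\|Q\mathbf x\|^2\big]dt.$$
The bracket is at most $(\sigma+L)^2\|\boldsymbol\eta\|^2/(4(\sigma-\omega))$. This proves (3.2) for finite $\tau$, and monotone convergence gives the case $\tau=\infty$.

Completing the square directly in (3.3) gives
$$\|P\mathbf x(t)\|^2\le\frac{(\sigma+L)^2}{2\sigma}\int_0^t\|\boldsymbol\eta\|^2ds.\tag{3.4}$$
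It remains to bound $Q\mathbf x$. For a unit vector $\mathbf u\in\mathcal K$, put $\alpha=\operatorname{Re}\mathbf u^{\rm H}A\mathbf u\ge0$. Then
$$\|P\mathbf u\|\ge\frac{|\mathbf u^{\rm H}(\sigma I+A)\mathbf u|}{\|(\sigma I+A)\mathbf u\|}\ge\frac{\sigma+\alpha}{\sqrt{\sigma^2+2\sigma\alpha+L^2}}\ge\frac1{\sqrt{1+\gamma^2L^2}}.$$
Consequently $\|Q\boldsymbol\xi\|\le\gamma L\|P\boldsymbol\xi\|$, and
$$\|Q\mathbf x\|\le\gamma L\big(\|P\mathbf x\|+\|P\boldsymbol\eta\|\big)+\|Q\boldsymbol\eta\|\le\gamma L\|P\mathbf x\|+\sqrt{1+\gamma^2L^2}\,\|\boldsymbol\eta\|.$$
The triangle inequality in $\mathbb R^2$ now gives $\|\mathbf x\|\le\sqrt{1+\gamma^2L^2}\,(\|P\mathbf x\|+\|\boldsymbol\eta\|)$. With (3.4), this is (3.1). ∎

**Theorem 3.1.** *Let $A$ be accretive with $\|A\|\le L$, and let $k\ge1$ and $\ell\ge0$.*

*(i) If $0<\gamma\omega<1$, then*
$$\|\widehat{\mathbf e}_{\ell,k}\|_\omega\le\frac{1+\gamma L}{2\sqrt{\gamma\omega(1-\gamma\omega)}}\,\|\varepsilon_{\ell,k}\|_\omega.$$
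*In particular, for $\gamma=1/(L+2\omega)$,*
$$\|\widehat{\mathbf e}_{\ell,k}\|_\omega\le\sqrt{1+L/\omega}\;\|\varepsilon_{\ell,k}\|_\omega.\tag{3.5}$$

*(ii) If $\gamma=1/L$, then for every $t>0$,*
$$\|\widehat{\mathbf e}_{\ell,k}(t)\|\le\Big(\sqrt2+2\sqrt{\frac{tL}{2\ell+1}}\Big)\,\overline\varepsilon_{\ell,k}(t).\tag{3.6}$$

*Proof.* By (2.4) and (2.5), Lemma 3.1 applies to $\mathbf x=t^\ell\widehat{\mathbf e}_{\ell,k}$ and $\mathcal K=\operatorname{span}\{V_k\}$. Here $\|\boldsymbol\eta(t)\|=t^\ell\varepsilon_{\ell,k}(t)$. Part (i) is (3.2). For $\sigma=L+2\omega$ its squared constant is $(2L+2\omega)^2/(4\omega(L+\omega))=1+L/\omega$. Part (ii) follows from (3.1) and
$$\int_0^t\|\boldsymbol\eta\|^2ds\le \frac{t^{2\ell+1}}{2\ell+1}\,\overline\varepsilon_{\ell,k}(t)^2.\qquad∎$$

For the Arnoldi method, the usual Galerkin argument gives constants that are linear in $L$.

**Proposition 3.1.** *Under the same assumptions on $A$, $k$ and $\ell$, for all $t,\omega>0$,*
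$$\|\mathbf e_{\ell,k}\|_\omega\le\sqrt{1+L^2/\omega^2}\;\|\varepsilon_{\ell,k}\|_\omega,\qquad \|\mathbf e_{\ell,k}(t)\|\le\sqrt{1+\Big(\frac{tL}{\ell+1}\Big)^2}\;\overline\varepsilon_{\ell,k}(t).$$

*Proof.* Write $t^\ell\mathbf e_{\ell,k}=V_k\boldsymbol\xi+\boldsymbol\eta$ with $V_k^{\rm H}\boldsymbol\eta=\mathbf 0$. By (2.4) and (2.5), $\boldsymbol\xi'+H_k\boldsymbol\xi=-V_k^{\rm H}A\boldsymbol\eta$ and $\boldsymbol\xi(0)=\mathbf 0$. Since $\|e^{-sH_k}\|\le1$ for $s\ge0$, we have $\|\boldsymbol\xi(t)\|\le L\int_0^t\|\boldsymbol\eta\|\,ds$. This gives the second bound. For the first, multiply by $e^{-\omega t}$ and apply Young's convolution inequality with the kernel $Le^{-\omega t}$. ∎

Neither error norm is smaller than $\varepsilon_{\ell,k}(t)$. Hence (3.5) and Proposition 3.1 give a two-sided comparison.

**Corollary 3.1.** *If $A$ is accretive, $\|A\|\le L$ and $\gamma=1/(L+2\omega)$, then*
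$$\frac{\|\mathbf e_{\ell,k}\|_\omega}{\sqrt{1+L^2/\omega^2}}\le\|\widehat{\mathbf e}_{\ell,k}\|_\omega\le\sqrt{1+L/\omega}\;\|\mathbf e_{\ell,k}\|_\omega.\tag{3.7}$$

**Remark 3.1.** The shifts in (3.5) and (3.6) do not depend on $\ell$, so one matrix $T_k$ serves all φ-functions.

Lemma 3.1 also applies to each cycle of the thick-restarted algorithm [19, Algorithm 1], provided its small differential equations are solved exactly. Indeed, each cycle imposes the second condition in (2.5) on its own search space. Thus Theorem 3.1 holds after each cycle, with $\varepsilon_{\ell,k}(t)$ replaced by the distance from the previous error to the current search space.

## 4 The optimality of the harmonic Arnoldi method

### 4.1 A family of test matrices

In this section $\mathbf v=\mathbf e_1$. Let $\mathcal A_L$ be the set of real accretive upper Hessenberg matrices of order $k+1$ with positive subdiagonal and norm at most $L$. For $A\in\mathcal A_L$ we have $V_{k+1}=I$, and (2.1) reveals exactly the first $k$ columns of $A$.

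For a strictly proper rational function $F$, scalar or vector valued, define
$$F^\flat(t)=\frac1{2\pi i}\oint\varphi_\ell(tz)F(z)\,dz,$$
where the contour encloses all poles. The Laplace transform of $t^\ell F^\flat(t)$ is $z^{-\ell}F(z)$. If all poles lie in $\operatorname{Re}z\le0$, then Plancherel's theorem gives
$$\|F^\flat\|_\omega^2=\frac1{2\pi}\int_{\mathbb R}|z|^{-2\ell}\|F(z)\|^2d\rho,\qquad z=\omega+i\rho.\tag{4.1}$$

Our examples are perturbations of the real accretive matrices
$$M=pI_{k-1}\oplus\begin{bmatrix}a&b\\h&d\end{bmatrix},\qquad p,a,d,h\ge0,\quad (b+h)^2\le4ad.\tag{4.2}$$
In this limiting matrix $h=0$ is allowed. Put $\delta=h^2/(\sigma+a)$ and
$$G(z)=\frac1{\det(zI+M)},\qquad \mu(z)=\frac b{z+a},\qquad \widehat\mu(z)=\frac{b+h(z+d)/(\sigma+a)}{z+a+\delta}.\tag{4.3}$$

**Lemma 4.1.** *Let $M$ be as in (4.2), with $\|M\|\le L$. Let $N$ be a real accretive tridiagonal matrix whose subdiagonal entries equal $1$. For $\nu>0$ put*
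$$A_\nu=\frac{L}{L+\nu\|N\|}(M+\nu N)\in\mathcal A_L,$$
*and let $c_\nu$ be $(-1)^k$ times the product of its subdiagonal entries. As $\nu\to0$, the errors for $A_\nu$ satisfy*
$$\frac{\mathbf e_{\ell,k}}{c_\nu}\to G^\flat\mathbf e_{k+1}-(\mu G)^\flat\mathbf e_k,\qquad \frac{\widehat{\mathbf e}_{\ell,k}}{c_\nu}\to G^\flat\mathbf e_{k+1}-(\widehat\mu G)^\flat\mathbf e_k,\qquad \frac{\varepsilon_{\ell,k}}{|c_\nu|}\to|G^\flat|,$$
*uniformly on bounded time intervals and in the norm (2.6).*

*Proof.* Take Laplace transforms in (2.4), and use (2.3) and (2.7). This gives $\mathbf e_{\ell,k}=c_\nu F_\nu^\flat$ and $\widehat{\mathbf e}_{\ell,k}=c_\nu\widehat F_\nu^\flat$, where
$$F_\nu(z)=\frac{(zI+A_\nu)^{-1}\mathbf e_{k+1}}{\det(zI+H_k)},\qquad \widehat F_\nu(z)=\frac{(zI+A_\nu)^{-1}}{\det(zI+T_k)}\begin{bmatrix}-\mathbf w\\1\end{bmatrix}.$$
As $\nu\to0$,
$$H_k\to\operatorname{diag}(p,\ldots,p,a),\qquad \mathbf w\to\frac h{\sigma+a}\mathbf e_k,\qquad T_k\to\operatorname{diag}(p,\ldots,p,a+\delta).$$
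Inverting the $2\times2$ block shows that $F_\nu\to G(\mathbf e_{k+1}-\mu\mathbf e_k)$ and $\widehat F_\nu\to G(\mathbf e_{k+1}-\widehat\mu\mathbf e_k)$.

The limiting poles lie in $\operatorname{Re}z\le0$. We may therefore use one contour in $\operatorname{Re}z\le\omega/2$ for all small $\nu$. On it the convergence is uniform and $|\varphi_\ell(tz)|\le e^{\omega t/2}$. So the functions $F_\nu^\flat$ and $\widehat F_\nu^\flat$ differ from their limits by $o(1)e^{\omega t/2}$, which gives both types of convergence. Finally, $\varepsilon_{\ell,k}$ is the modulus of the last entry of $\mathbf e_{\ell,k}$. ∎

In the rest of this section $N$ is skew-symmetric. We use two further facts.

First, let $a,d>0$, and suppose that one of $|b|,h$ is $0$ and the other is $2\sqrt{ad}$. The singular values $s_1\ge s_2$ of the $2\times2$ block satisfy $s_1s_2=ad$ and $s_1-s_2=a+d$. Hence $s_2\le a$, and
$$s_1\le d+2a.\tag{4.4}$$

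Second, if $G(z)=(z+\omega)^{-k}(z+d)^{-1}$ with $d\ge0$, then
$$\Big\|\Big(\frac{G}{z+\omega}\Big)^\flat\Big\|_\omega^2\ge\frac{1-\frac1{2k}}{4\omega^2}\,\|G^\flat\|_\omega^2.\tag{4.5}$$
To see this, use (4.1) and the probability measure proportional to $(4\omega^2+\rho^2)^{-k}d\rho$. Under this measure, the mean of $|z+\omega|^{-2}=(4\omega^2+\rho^2)^{-1}$ is $(1-\frac1{2k})/(4\omega^2)$. This function and the remaining factor $|z|^{-2\ell}|z+d|^{-2}$ both decrease in $|\rho|$. By Chebyshev's integral inequality, the mean of their product is at least the product of their means. This is (4.5).

### 4.2 A lower bound for all methods based on the Arnoldi decomposition

By a *$k$-step method* we mean a deterministic rule that produces a measurable function $\mathbf x(t)$ from $\beta$, $V_{k+1}$, $H_k$, $h_{k+1,k}$, $L$, $\ell$ and $\omega$. Its output need not lie in $\operatorname{span}\{V_k\}$. We use the standard device of two inputs that the method cannot distinguish.

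**Theorem 4.1.** *Let $k\ge1$ and $\ell\ge0$. If $L>2\omega$, then every $k$-step method satisfies*
$$\sup_{A\in\mathcal A_L}\frac{\|\mathbf y_\ell-\mathbf x\|_\omega}{\|\varepsilon_{\ell,k}\|_\omega}\ge\sqrt{\Big(1-\frac1{2k}\Big)\Big(\frac L\omega-2\Big)}.\tag{4.6}$$
*For fixed $k$, $\ell$ and $t>0$, as $L\to\infty$, every $k$-step method satisfies*
$$\sup_{A\in\mathcal A_L}\frac{\|\mathbf y_\ell(t)-\mathbf x(t)\|}{\overline\varepsilon_{\ell,k}(t)}\ge(1-o(1))\,\frac{\sqrt{2tL/e}}{\ell+1}.\tag{4.7}$$

*Proof.* In (4.2), take $h=0$, $0<a<L/2$, $d=L-2a$, $0\le p\le L$ and $b=\pm2\sqrt{ad}$. Both matrices have norm at most $L$ by (4.4), and they have the same function $G$.

Their perturbations $A_\nu^\pm$ have the same first $k$ columns. They therefore give the same output $\mathbf x$, the same Arnoldi approximation and the same $c_\nu$. In particular,
$$\mathbf y_\ell^+-\mathbf y_\ell^-=\mathbf e^+_{\ell,k}-\mathbf e^-_{\ell,k}.$$
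For at least one sign, the error of $\mathbf x$ is at least half the norm of this difference. By Lemma 4.1, the suprema in (4.6) and (4.7) are at least
$$2\sqrt{ad}\,\frac{\|(G/(z+a))^\flat\|_\omega}{\|G^\flat\|_\omega}\qquad\text{and}\qquad 2\sqrt{ad}\,\frac{|(G/(z+a))^\flat(t)|}{\max_{0\le s\le t}|G^\flat(s)|},\tag{4.8}$$
respectively. The choice $p=a=\omega$, together with (4.5), gives (4.6).

For (4.7), take $a=1/(2t)$ and $p=d$. Then $d^kG(z)=(d/(z+d))^k/(z+a)$. Thus $s^\ell d^kG^\flat(s)$ is the convolution of $\psi(s)=s^\ell\varphi_\ell(-as)$ with the gamma probability density of shape $k$ and rate $d$. By (1.1),
$$e^{-as}s^\ell/\ell!\le\psi(s)\le s^\ell/\ell!,$$
so $0\le d^kG^\flat(s)\le1/\ell!$. The gamma density concentrates at $0$ as $L\to\infty$, and therefore
$$t^\ell d^k\Big(\frac G{z+a}\Big)^\flat(t)\to\int_0^te^{-a(t-s)}\psi(s)\,ds\ge e^{-1/2}\frac{t^{\ell+1}}{(\ell+1)!}.$$
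Insert these bounds and $2\sqrt{ad}=\sqrt{2d/t}$ into (4.8) to obtain (4.7). ∎

### 4.3 Sharpness of the comparison with the Arnoldi method

The next theorem shows that neither power of $L/\omega$ in (3.7) can be lowered. It also shows that the Arnoldi method does not satisfy bounds of the orders in (3.5) and (3.6).

**Theorem 4.2.** *Fix $k\ge1$, $\ell\ge0$ and $t,\omega>0$. Let $\gamma=1/(L+2\omega)$ and $L\to\infty$.*

*(i) Suppose that $k\ge3$, and put $j=k+\ell-1$. There are skew-symmetric matrices $A\in\mathcal A_L$ for which $\|\widehat{\mathbf e}_{\ell,k}\|_\omega\le(\sqrt2+o(1))\|\varepsilon_{\ell,k}\|_\omega$, whereas*
$$\|\mathbf e_{\ell,k}\|_\omega\ge(1-o(1))\sqrt{1-\frac1{2j}}\;\frac L\omega\,\|\varepsilon_{\ell,k}\|_\omega,\qquad \|\mathbf e_{\ell,k}(t)\|\ge(1-o(1))\frac{tL}j\,\overline\varepsilon_{\ell,k}(t).$$

*(ii) There are matrices $A\in\mathcal A_L$ for which*
$$\|\widehat{\mathbf e}_{\ell,k}\|_\omega\ge\Big(\frac13-o(1)\Big)\sqrt{\Big(1-\frac1{2k}\Big)\frac L\omega}\;\|\mathbf e_{\ell,k}\|_\omega.$$

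*Proof.* It suffices to prove the inequalities for the limits in Lemma 4.1, and then to choose $\nu$ small enough for each $L$.

(i) Take $p=a=d=0$ and $h=-b=L$. Then
$$G=\frac1{z^{k-1}(z^2+L^2)},\qquad \mu=-\frac Lz,\qquad \widehat\mu=\frac{L(z-\sigma)}{\sigma z+L^2}.$$
Since $L\le\sigma$ and $0<L(\sigma-\omega)\le\sigma\omega+L^2$, we have $|\widehat\mu|\le1$ on the line $\operatorname{Re}z=\omega$. By (4.1), this proves the bound on the harmonic error.

Inverting the Laplace transform gives
$$L^2G^\flat(s)=s^{k-2}\Big[\frac1{(j-1)!}-\int_0^1\frac{(1-u)^{j-2}}{(j-2)!}\cos(Lsu)\,du\Big].$$
Its modulus is at most $2s^{k-2}/(j-1)!$. Since $k\ge3$, this bound and the Riemann–Lebesgue lemma show that $L^2G^\flat(s)\to s^{k-2}/(j-1)!$ uniformly on bounded intervals. Integrating $s^\ell L^2G^\flat(s)$ then gives $L^2(G/z)^\flat(s)\to s^{k-1}/j!$, again with modulus at most twice the limit.

These two limits prove the bound at time $t$. By dominated convergence they also give
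$$\frac{\|(G/z)^\flat\|_\omega^2}{\|G^\flat\|_\omega^2}\to\frac{\int_0^\infty e^{-2\omega s}s^{2j}ds}{j^2\int_0^\infty e^{-2\omega s}s^{2j-2}ds}=\frac{1-\frac1{2j}}{\omega^2},$$
which proves the weighted bound.

(ii) Take $p=a=\omega$, $d=L-2\omega$, $b=0$ and $h=2\sqrt{\omega d}$. Then $\|M\|\le L$ by (4.4), $\mu=0$, and $\delta\le4\omega$. On the line $\operatorname{Re}z=\omega$ we have $|z+\omega+\delta|\le3|z+\omega|$, so
$$|\widehat\mu(z)|\ge\frac{d}{3(L+3\omega)}\cdot\frac{2\sqrt{\omega d}}{|z+\omega|}.$$
The claim follows from (4.1) and (4.5). ∎

## 5 Relationship between the two methods for Hermitian matrices

### 5.1 The errors

For Hermitian matrices the errors can be compared at each time and for every shift. The constants do not depend on $t$, $k$ or $\ell$.

**Theorem 5.1.** *Let $A$ be Hermitian positive semidefinite, let $\gamma>0$, and put*
$$\kappa=\frac{1+\gamma\lambda_{\max}(A)}{1+\gamma\lambda_{\min}(A)}.$$
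*Under (2.1), for all $t>0$ and $\ell\ge0$ we have $\widehat{\mathbf y}_{\ell,k}(t)\ne\mathbf y_{\ell,k}(t)$ and*
$$\|\mathbf e_{\ell,k}(t)\|^2+\|\widehat{\mathbf y}_{\ell,k}(t)-\mathbf y_{\ell,k}(t)\|^2\le\|\widehat{\mathbf e}_{\ell,k}(t)\|^2\le\kappa^2\|\mathbf e_{\ell,k}(t)\|^2.\tag{5.1}$$
*Thus the ratio $\|\widehat{\mathbf e}_{\ell,k}(t)\|/\|\mathbf e_{\ell,k}(t)\|$ lies in $(1,\kappa]$.*

*Both endpoints are sharp. For all $k$, $\ell$, $t>0$ and $\kappa_0>1$, there are two sequences of such triples $(A,\mathbf v,\gamma)$ with $\kappa\to\kappa_0$, along which the ratio tends to $1$ and to $\kappa_0$, respectively.*

*Proof.* We may take $\beta=1$. Run the Arnoldi process until it terminates, and use the basis vectors $(-1)^{j-1}\mathbf v_j$. On the resulting invariant subspace, $A$ is represented by a real symmetric tridiagonal matrix $J$ with negative off-diagonal entries. Let $H$ be its leading $k\times k$ block, and put $\alpha=J_{k+1,k+1}$ and $B=\sigma I+H$. In this basis $T_k$ becomes
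$$T=H+h\,\mathbf q\mathbf e_k^{\rm T},\qquad \mathbf q=hB^{-1}\mathbf e_k.$$
Inequalities between vectors are meant entrywise. The matrices $e^{-sJ}$ and $e^{-sH}$ are entrywise nonnegative for $s\ge0$. So is $B^{-1}=\int_0^\infty e^{-sB}ds$, and thus $\mathbf q\ge\mathbf 0$. Also,
$$B^{1/2}TB^{-1/2}=H+h^2B^{-1/2}\mathbf e_k\mathbf e_k^{\rm T}B^{-1/2},\tag{5.2}$$
so the eigenvalues of $T$ are real.

*Step 1: entrywise bounds.* First let $\ell=0$. Put $\mathbf y=e^{-tJ}\mathbf e_1$, $\mathbf u=e^{-tH}\mathbf e_1$ and $\widehat{\mathbf u}=e^{-tT}\mathbf e_1$. Split the two errors after their first $k$ entries as $(\boldsymbol\xi,\boldsymbol\eta)$ and $(\widehat{\boldsymbol\xi},\boldsymbol\eta)$. They have the same second part, with $\eta_1=y_{k+1}\ge0$. Variation of constants gives
$$\begin{aligned}
\boldsymbol\xi(t)&=\int_0^te^{-(t-s)H}\,h\mathbf e_k\,\eta_1(s)\,ds,\\
\widehat{\boldsymbol\xi}(t)-\boldsymbol\xi(t)=\mathbf u(t)-\widehat{\mathbf u}(t)&=\int_0^te^{-(t-s)H}\mathbf q\,h\widehat u_k(s)\,ds.
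\end{aligned}\tag{5.3}$$
By (2.7) and the change of signs, the Laplace transform of $\widehat u_k$ is a positive multiple of $1/\det(zI+T)$. So $\widehat u_k$ is a positive multiple of a convolution of real exponentials, and $\widehat u_k(s)>0$ for $s>0$. It follows from (5.3) that $\mathbf 0\le\boldsymbol\xi\le\widehat{\boldsymbol\xi}$, with $\boldsymbol\xi(t)\ne\widehat{\boldsymbol\xi}(t)$ for $t>0$.

In particular $\widehat u_k\le y_k$. Row $k+1$ of $\mathbf y'=-J\mathbf y$, together with $\mathbf y\ge\mathbf 0$, now gives
$$h\widehat u_k\le hy_k\le\eta_1'+\alpha\eta_1.$$
Insert this into the second formula in (5.3) and integrate by parts, using $\eta_1(0)=0$. With the first formula in (5.3), we obtain
$$\widehat{\boldsymbol\xi}-\boldsymbol\xi\le\eta_1\mathbf q+(\alpha I-H)B^{-1}\boldsymbol\xi.$$
We have proved
$$\eta_1\ge0,\qquad \mathbf 0\le\boldsymbol\xi\le\widehat{\boldsymbol\xi}\le B^{-1}\big[(\sigma+\alpha)\boldsymbol\xi+h\eta_1\mathbf e_k\big].\tag{5.4}$$
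These inequalities are linear, with coefficients independent of $t$. Integrating them against the positive weight in (1.1) shows that (5.4), and $\boldsymbol\xi\ne\widehat{\boldsymbol\xi}$, hold for the errors of every $\varphi_\ell$.

*Step 2: norm bounds.* By (5.4), $\boldsymbol\xi^{\rm T}(\widehat{\boldsymbol\xi}-\boldsymbol\xi)\ge0$. This gives the first inequality in (5.1).

For the second, put $\lambda=\sigma+\lambda_{\min}(A)$, $C=B/\lambda$, $c=(\sigma+\alpha)/\lambda$ and $g=h/\lambda$. Then $C\succeq I$ and $1\le c\le\kappa$, where $\succeq$ is the semidefinite order. Also $\kappa>1$, because $h>0$. The matrix
$$\begin{bmatrix}C-I&-g\mathbf e_k\\-g\mathbf e_k^{\rm T}&c-1\end{bmatrix}$$
is a principal submatrix of $(J-\lambda_{\min}(A)I)/\lambda$, so it is positive semidefinite. Hence
$$g^2\mathbf e_k\mathbf e_k^{\rm T}\preceq(c-1)(C-I)\preceq(\kappa^2-1)(C^2-I).$$
It follows that $S=C^{-1}\big[\,I,\ g\mathbf e_k/\sqrt{\kappa^2-1}\,\big]$ satisfies $SS^{\rm T}\preceq I$. By (5.4) and $C^{-1}\boldsymbol\xi\ge\mathbf 0$,
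$$\mathbf 0\le\widehat{\boldsymbol\xi}\le S\begin{bmatrix}\kappa\boldsymbol\xi\\ \sqrt{\kappa^2-1}\,\eta_1\end{bmatrix}.$$
Therefore $\|\widehat{\boldsymbol\xi}\|^2\le\kappa^2\|\boldsymbol\xi\|^2+(\kappa^2-1)\|\boldsymbol\eta\|^2$. Adding $\|\boldsymbol\eta\|^2$ proves (5.1).

*Step 3: sharpness.* Apply Lemma 4.1 with $N=\operatorname{tridiag}(1,2,1)$ and
$$p=0,\qquad a+d=L,\qquad b=h=\sqrt{ad},\qquad \sigma=L/(\kappa_0-1).$$
The matrices $A_\nu$ are symmetric positive definite. The eigenvalues of $M$ are $0$ and $L$, so $\kappa\to\kappa_0$ as $\nu\to0$. If $a=0$, then $\mu=\widehat\mu=0$ and $G^\flat(t)>0$, so the ratio tends to $1$.

Now take $a=L^{-1/2}$ and let $L\to\infty$. Then $h\to\infty$ and $a,\delta\to0$. From (4.3),
$$\frac LhG=\frac1{hz^k}\cdot\frac L{z+L},\qquad \frac Lh\mu G=\frac1{z^k(z+a)}\cdot\frac L{z+L},$$
$$\frac Lh\widehat\mu G=\frac1{z^k(z+a+\delta)}\Big[\frac L{\sigma+a}+\frac\sigma{\sigma+a}\cdot\frac L{z+L}\Big].$$
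The factor $L/(z+L)$ corresponds to convolution with a probability density that concentrates at $0$. After applying $\flat$, the values of these three functions at $t$ therefore tend to $0$, $t^k/(k+\ell)!$ and $\kappa_0t^k/(k+\ell)!$. With $\nu$ small enough for each $L$, the ratio tends to $\kappa_0$. ∎

**Remark 5.1.** The proof of (5.1) applies to every function $f(x)=\int_0^\infty e^{-sx}d\varrho(s)$ with a positive measure $\varrho$, provided the integral converges at $\lambda_{\min}(A)$. For $f(x)=1/(\sigma+x)$, the lower bound contains the classical fact that the conjugate gradient iterate has a smaller Euclidean error than the minimal residual iterate [14, Section 7].

The Hermitian assumption cannot be replaced by accretivity. In Theorem 4.2 the condition number of $I+\gamma A$ is at most $2$, while the error ratio can be arbitrarily small or arbitrarily large.

### 5.2 The residuals

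By (2.7), the scalar factors in (2.3) are convolutions of exponentials; see [16] for their use, as divided differences, in error estimation. We compare them through a monotonicity property.

**Theorem 5.2.** *Let $A$ be Hermitian positive semidefinite, and let $t,\gamma>0$ and $\ell\ge0$. Put $m=k+\ell$ and $\vartheta=\min\{1,t/(\gamma m)\}$. Under (2.1),*
$$\|\widehat{\mathbf r}_{\ell,k}(t)\|\le\frac{\sqrt{1+\|\mathbf w\|^2}}{1+\vartheta\|\mathbf w\|^2}\,\|\mathbf r_{\ell,k}(t)\|.\tag{5.5}$$
*In particular, $\|\widehat{\mathbf r}_{\ell,k}(t)\|<\|\mathbf r_{\ell,k}(t)\|$ whenever $\gamma\le2t/m$. For every $\gamma>2t/m$, there are a symmetric positive definite $A$ and a vector $\mathbf v$ with $\|\widehat{\mathbf r}_{\ell,k}(t)\|>\|\mathbf r_{\ell,k}(t)\|$.*

*Proof.* For $\boldsymbol\theta\in[0,\infty)^m$, let $\Phi(\boldsymbol\theta)>0$ be the value at $t$ of the convolution of the functions $e^{-\theta_1s},\ldots,e^{-\theta_ms}$ on $[0,\infty)$. We claim that
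$$(\theta_i+m/t)\,\Phi(\boldsymbol\theta)\quad\text{is nonincreasing in }\theta_i.\tag{5.6}$$
For $m=1$ this follows by differentiation. For $m\ge2$, write the convolution of the other factors as an integral over a simplex. This gives
$$\Phi(\boldsymbol\theta)=\int_0^te^{-\theta_is}(t-s)^{m-2}\chi(s)\,ds,$$
where $\chi$ is a positive mixture of functions $e^{-(t-s)x}$ with $x\ge0$ and does not depend on $\theta_i$. In particular $\chi$ is nondecreasing.

Let $\mathbb E$ denote the mean for the probability density proportional to $e^{-\theta_is}(t-s)^{m-2}$ on $[0,t]$. Chebyshev's integral inequality gives
$$-\frac{\partial\log\Phi}{\partial\theta_i}=\frac{\mathbb E[s\chi]}{\mathbb E[\chi]}\ge\mathbb E[s].$$
Integrating the derivative of $s(t-s)^{m-1}e^{-\theta_is}$ over $[0,t]$ gives
$$t=m\,\mathbb E[s]+\theta_i\,\mathbb E[s(t-s)]\le(m+\theta_it)\,\mathbb E[s].$$
These two inequalities prove (5.6).

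Let $\boldsymbol\theta$ and $\widehat{\boldsymbol\theta}$ list the ordered eigenvalues of $H_k$ and $T_k$, each followed by $\ell$ zeros. By (5.2) and Weyl's monotonicity theorem, $\widehat{\boldsymbol\theta}\ge\boldsymbol\theta\ge\mathbf 0$. By (2.3) and (2.7),
$$\frac{\|\widehat{\mathbf r}_{\ell,k}(t)\|}{\|\mathbf r_{\ell,k}(t)\|}=\sqrt{1+\|\mathbf w\|^2}\;\frac{\Phi(\widehat{\boldsymbol\theta})}{\Phi(\boldsymbol\theta)}.\tag{5.7}$$
Put $z=m/t$ and apply (5.6) to one variable at a time. Using the determinant formula for a rank-one update and $h\mathbf e_k=(\sigma I+H_k)\mathbf w$, we obtain
$$\frac{\Phi(\boldsymbol\theta)}{\Phi(\widehat{\boldsymbol\theta})}\ge\frac{\det(zI+T_k)}{\det(zI+H_k)}=1+\mathbf w^{\rm H}(\sigma I+H_k)(zI+H_k)^{-1}\mathbf w\ge1+\vartheta\|\mathbf w\|^2.$$
This proves (5.5). If $\gamma\le2t/m$, then $\vartheta\ge1/2$. The factor in (5.5) is then less than $1$, because $\mathbf w\ne\mathbf 0$.

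For the converse, fix $h>0$ and take $\mathbf v=\mathbf e_1$. Let $A$ be symmetric tridiagonal of order $k+1$, with $H_k=\nu\operatorname{tridiag}(1,2,1)$ and $h_{k+1,k}=h$. Choose its last diagonal entry large enough to make it positive definite. Put $\delta=\gamma h^2$. As $\nu\to0$, the ratio (5.7) tends to
$$\sqrt{1+\gamma\delta}\;\frac{\Phi(\delta,0,\ldots,0)}{\Phi(0,\ldots,0)}=1+\Big(\frac\gamma2-\frac tm\Big)\delta+O(\delta^2).$$
If $\gamma>2t/m$, this exceeds $1$ for small $h$. ∎

**Remark 5.2.** The experiments in [19] use $\gamma=0.01t$, $k=30$ and $\ell\le4$, so that $\vartheta=1$. For Hermitian positive semidefinite $A$, the first harmonic cycle with these parameters has a strictly smaller residual and a strictly larger error than the first Arnoldi cycle. A residual-based stopping test therefore favors the less accurate of these two vectors. Theorems 5.1 and 5.2 make no assertion about later cycles, where the two algorithms use different search spaces.
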